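\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A short proof of Gorokhovik's theorem\\ on minimal convex majorants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gorokhovik proved that a real-valued function on a normed space is the lower
envelope of its Lipschitz continuous minimal convex majorants exactly when it is
upper semicontinuous and has a Lipschitz continuous majorant. We give a
self-contained proof of less than a page. The required majorant is the infimum of
a maximal chain of convex functions lying between the given function and a norm
cone. The only result used without proof is the Hausdorff maximal principle. We
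also show that no weaker choice principle suffices: the theorem is equivalent to
the axiom of choice.
\end{abstract}

\noindent\textbf{AMS classification:} 49J52, 26B25, 03E25

\section{Introduction}

Semicontinuous functions are classically described as envelopes of continuous
ones, and in nonsmooth analysis one wants the members of the envelope to be convex
or concave. In 1982 Demyanov and Rubinov \cite{DR82} represented upper
semicontinuous positively homogeneous functions on a Hilbert space as infima of
continuous sublinear functions. Uderzo \cite{Ud} did the same for uniformly convex
Banach spaces in 2000, and Gorokhovik \cite{Gor17} for all normed spaces in 2017.

In 2018 Gorokhovik \cite[Theorem~4.8]{Gor18} obtained a representation that needs
no homogeneity and involves only \emph{minimal} convex majorants
(Theorem~\ref{main} below). His proof has three stages. First, minimal convex
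majorants are identified with maximal convex subsets of the epigraph (Theorem~2.1,
Lemma~3.1 and Theorem~3.2 of \cite{Gor18}). Next, their Lipschitz constants are
controlled through recession cones and the continuity of locally bounded convex
functions (Theorems~2.3 and~4.1, Lemma~4.4). Finally, the function is approximated
by its Pasch--Hausdorff envelopes, whose minimal convex majorants are compared with
its own (Proposition~4.2, Theorems~4.5--4.7).

In 2019 Gorokhovik and Tykoun \cite{GT} treated extended-real-valued functions; we
follow the account of their work in \cite[Theorem~3.2]{Gor22}. The earlier argument
closest to ours is \cite[Proposition~3.6 and Theorem~3.8]{Gor22}. There, in the
symmetric language of minorants, a norm cone touching the graph is improved to a
maximal concave minorant by an appeal to Theorem~3.2 and Lemma~4.4 of
\cite{Gor18}. In 2026 Garc\'ia-Casta\~no and Melguizo-Padial \cite[Theorem~1]{GM}
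described the envelopes of norm cones, taking the representation theorem as an
input.

The proof given here dispenses with the three stages. We put one norm cone above
the function and take the infimum of a maximal chain of convex functions between
the two. The same cone bounds both the value of this infimum at the vertex and its
Lipschitz constant. No approximating functions, maximal convex sets or recession
cones occur, and no continuity theorem for convex functions is needed.

The individual devices are known. Norm cones underlie the classical
Baire--Hausdorff approximation of semicontinuous functions. Infima of chains are
used in the proof of the Hahn--Banach theorem by minimal sublinear functionals
(see \cite{Simons}), and an abstract Zorn argument for minorants appears in
\cite[Theorem~2.2]{Gor22}. That a convex function below a Lipschitz convex function
is itself Lipschitz is a standard fact (see \cite[Section~10]{Rock} and
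\cite[Lemma~4.4]{Gor18}); below a cone it takes one line. Our observation is that
these devices, applied directly to the given function, already prove the whole
theorem.

Section~\ref{s2} contains the complete proof, followed by the variants for
semicontinuous closures, infinite values and positively homogeneous functions.
Section~\ref{s3}, which the proof does not use, shows that its one nonconstructive
step cannot be avoided.

\section{The lower envelope representation by Lipschitz continuous minimal convex
majorants}\label{s2}

Throughout, $X$ is a real normed space, functions are ordered pointwise, and
`Lipschitz' means Lipschitz continuous on all of $X$. As in \cite{Gor18}, convex
functions take values in $\R\cup\{+\infty\}$ and are not identically $+\infty$.

A convex function $g\ge f$ is a \emph{minimal convex majorant} of $f$ if the only
convex function $h$ with $f\le h\le g$ is $g$ itself. We write $\Sigma^+_{Lip}(f)$
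for the family of those minimal convex majorants of $f$ that are Lipschitz. Thus
minimality is required among all convex majorants, Lipschitz or not. The family of
Lipschitz \emph{maximal concave minorants} of $f$ is
$\Sigma^-_{Lip}(f)=-\Sigma^+_{Lip}(-f)$. A function is \emph{Lipschitz bounded from
above (below)} if it has a Lipschitz majorant (minorant).

We use the Hausdorff maximal principle: every partially ordered set contains a
chain that is maximal with respect to inclusion.

\begin{lemma}\label{cone}
Let $c(x)=r+k\|x-a\|$, where $a\in X$, $r\in\R$ and $k\ge0$. If $f:X\to\R$
satisfies $f\le c$, then there is a $k$-Lipschitz $g\in\Sigma^+_{Lip}(f)$ with
$g\le c$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be a maximal chain in the set of convex functions $h$ with
$f\le h\le c$. This set contains $c$, so $\mathcal C\ne\varnothing$. Put
$g=\inf_{h\in\mathcal C}h$. Then $f\le g\le c$, and in particular $g$ is
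real-valued.

Let $x,y\in X$, $0<t<1$ and $h_1,h_2\in\mathcal C$. Convexity of the smaller of
$h_1,h_2$ gives
\[
g((1-t)x+ty)\le(1-t)h_1(x)+t\,h_2(y).
\]
Taking the infimum over $h_1$ and $h_2$, we see that $g$ is convex.

If $h$ is convex and $f\le h\le g$, then $\mathcal C\cup\{h\}$ is a chain. Hence
$h\in\mathcal C$ and $h\ge g$. So $g$ is minimal.

Finally, for $x,z\in X$ and $0<t<1$, convexity and $g\le c$ give
\[
g(x+z)\le(1-t)g(x)+t\,c(x+z/t)=(1-t)g(x)+tr+k\|z+t(x-a)\|.
\]
Letting $t\to0$, we get $g(x+z)\le g(x)+k\|z\|$. So $g$ is $k$-Lipschitz.
\end{proof}

\begin{theorem}[Gorokhovik]\label{main}
Let $X$ be a real normed space and let $f:X\to\R$.

$(i)$ The function $f$ is upper semicontinuous and Lipschitz bounded from above if
and only if $\Sigma^+_{Lip}(f)\ne\varnothing$ and
\[
f(x)=\inf_{g\in\Sigma^+_{Lip}(f)}g(x)\quad\text{for all }x\in X.
\]

$(ii)$ The function $f$ is lower semicontinuous and Lipschitz bounded from below if
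and only if $\Sigma^-_{Lip}(f)\ne\varnothing$ and
\[
f(x)=\sup_{h\in\Sigma^-_{Lip}(f)}h(x)\quad\text{for all }x\in X.
\]
\end{theorem}

\begin{proof}
The infimum of a nonempty family of Lipschitz functions is upper semicontinuous and
lies below each of them. This is the `if' part of $(i)$.

Conversely, let $f$ be upper semicontinuous and let $\ell\ge f$ be $L$-Lipschitz.
Fix $a\in X$ and a real $r>f(a)$. Choose $\delta>0$ such that $f(x)<r$ whenever
$\|x-a\|<\delta$, and put $k=L+|\ell(a)-r|/\delta$. For $\|x-a\|\ge\delta$ we have
\[
f(x)\le\ell(a)+L\|x-a\|\le r+k\|x-a\|.
\]
Hence $f\le r+k\|\cdot-a\|$ on all of $X$. Lemma~\ref{cone} yields
$g\in\Sigma^+_{Lip}(f)$ with $f(a)\le g(a)\le r$. Since $a$ and $r>f(a)$ were
arbitrary, $(i)$ follows. Statement $(ii)$ is $(i)$ applied to $-f$.
\end{proof}

The companion results of \cite{Gor18,GT} follow from the same argument. We state
them for majorants only.

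\begin{remark}
Let $f:X\to\R$ be Lipschitz bounded from above but not necessarily semicontinuous,
and let $\bar f(a)=\inf_{\delta>0}\sup_{\|x-a\|<\delta}f(x)$ be its upper
semicontinuous closure. The number $\delta$ in the proof exists for every
$r>\bar f(a)$, and every continuous majorant of $f$ majorizes $\bar f$. Therefore
$\Sigma^+_{Lip}(f)$ is nonempty and its lower envelope is $\bar f$. This gives
\cite[Theorems~4.5 and~4.7]{Gor18}.
\end{remark}

\begin{remark}
Statement $(i)$ also holds for $f:X\to\R\cup\{-\infty\}$, provided $f(x_0)$ is
finite for some $x_0$. The only additional point to check is that $g>-\infty$ in
Lemma~\ref{cone}. This holds because every $h\in\mathcal C$ satisfies
$h(x)\ge2h(x_0)-h(2x_0-x)\ge2f(x_0)-c(2x_0-x)$.
\end{remark}

A function $p:X\to\R$ is \emph{positively homogeneous} if $p(tx)=tp(x)$ for all
$x\in X$ and $t>0$, and \emph{sublinear} if it is also convex. For such functions
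we recover the Demyanov--Rubinov representation in the form of
\cite[Theorem~4.9]{Gor18}.

\begin{corollary}
Let $p:X\to\R$ be positively homogeneous. Then every member of $\Sigma^+_{Lip}(p)$
is sublinear, and $p$ is upper semicontinuous if and only if this family is
nonempty and has lower envelope $p$.
\end{corollary}

\begin{proof}
For $g\in\Sigma^+_{Lip}(p)$ put $q(x)=\inf_{t>0}t\,g(x/t)$. Then $p\le q\le g$ and
$q$ is positively homogeneous. It is subadditive, because
\[
(s+t)\,g\Bigl(\frac{x+y}{s+t}\Bigr)\le s\,g(x/s)+t\,g(y/t)\quad\text{for }s,t>0.
\]
So $q$ is sublinear, and $g=q$ by minimality.

If $p$ is upper semicontinuous, then $p(0)=0$ implies that $p<1$ on some ball
$\|x\|\le\delta$, whence $p\le\|\cdot\|/\delta$. The equivalence now follows from
Theorem~\ref{main}.
\end{proof}

\section{Minimal convex majorants and the axiom of choice}\label{s3}

In this section we work in ZF, that is, in set theory without the axiom of choice.
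Yoshinobu \cite[Theorem~2.5]{Yo} showed that the existence of maximal convex
subsets of arbitrary subsets of real vector spaces implies the axiom of choice. We
use the same vector space as he does, but need a different construction, since
Theorem~\ref{main} concerns only semicontinuous functions.

The \emph{axiom of multiple choice} says that for every family $(A_i)_{i\in I}$ of
nonempty sets there is a family of nonempty finite sets $B_i\subset A_i$. In ZF it
is equivalent to the axiom of choice \cite[Theorem~9.1]{Jech}, as is the Hausdorff
maximal principle.

A \emph{transversal} of a family $\mathcal F$ of subsets of a set $A$ is a subset
of $A$ meeting every member of $\mathcal F$. The next lemma is a standard branching
argument from hypergraph theory (compare \cite{EL}).

\begin{lemma}\label{trans}
If a family $\mathcal F$ of finite subsets of $A$ has no transversal with fewer
than $m$ elements, then it has only finitely many transversals with $m$ elements.
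\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. If $m\ge1$, the empty set is
not a transversal, so there is some $F\in\mathcal F$. Each $m$-element transversal
$T$ contains some $b\in F$, and $T\setminus\{b\}$ is an $(m-1)$-element transversal
of $\mathcal F_b=\{G\in\mathcal F\mid b\notin G\}$. The family $\mathcal F_b$ has
no smaller transversal, since adding $b$ to it would give a transversal of
$\mathcal F$ with fewer than $m$ elements. So each of the finitely many $b\in F$
accounts for finitely many $T$.
\end{proof}

\begin{theorem}\label{choice}
In ZF, Theorem~\ref{main} is equivalent to the axiom of choice. In fact, the axiom
of choice follows if every Lipschitz function on a normed space has a real-valued
minimal convex majorant.
\end{theorem}

\begin{proof}
In view of Section~\ref{s2}, it suffices to derive multiple choice from the last
hypothesis. Let $(A_i)_{i\in I}$ be a nonempty family of nonempty sets. Replacing
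$A_i$ by $\{i\}\times A_i$, we may assume that they are pairwise disjoint. Let $X$
be the space of finitely supported real functions on $\bigcup_iA_i$ with the norm
$\|\cdot\|_1$, and let $x_i$ denote the restriction of $x\in X$ to $A_i$. The
function
\[
f(x)=\max_{i\in I}\bigl(\|x_i\|_1-\|x_i\|_\infty\bigr)
\]
is nonnegative and $2$-Lipschitz. Let $g$ be a real-valued minimal convex majorant
of $f$. We shall define $B_i$ explicitly from $g$ and $i$.

Fix $i\in I$. We claim that $g(x)<\|x_i\|_1$ for some $x\in X$. Suppose not, and
let $e$ be the indicator function of a point of $A_i$. For all $x\in X$, $t\in\R$
and $j\ne i$,
\begin{align*}
g(x+te)&\ge\|(x+te)_i\|_1\ge\|x_i\|_1-\|x_i\|_\infty,\\
g(x+te)&\ge f(x+te)\ge\|x_j\|_1-\|x_j\|_\infty.
\end{align*}
So the convex function $x\mapsto\inf_{t\in\R}g(x+te)$ lies between $f$ and $g$, and
therefore equals $g$. Then $g(0)=g(te)\ge|t|$ for all $t$, which is impossible.

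By the claim, there is a least positive integer $n$ for which the set
\[
D=\{x\in X\mid \|x_i\|_\infty\le n,\ g(x)\le\|x_i\|_1-1/n\}
\]
is nonempty. Put $\mathcal F=\{\operatorname{supp}x_i\mid x\in D\}$. Its members
are finite subsets of $A_i$, and they are nonempty because $g\ge0$.

Suppose that the restrictions to $A_i$ of $x^1,\dots,x^s\in D$ have pairwise
disjoint supports, and let $y=(x^1+\dots+x^s)/s$. Then $\|y_i\|_\infty\le n/s$, and
$\|y_i\|_1$ is the mean of the numbers $\|x^\nu_i\|_1$. By convexity of $g$,
\[
\|y_i\|_1-n/s\le f(y)\le g(y)\le\|y_i\|_1-1/n,
\]
so $s\le n^2$. Hence $\mathcal F$ has a pairwise disjoint subfamily of largest
finite size, and the union of this subfamily is a finite transversal of
$\mathcal F$.

Let $B_i\subset A_i$ be the union of all transversals of $\mathcal F$ of least
size. It is nonempty because $\mathcal F\ne\varnothing$, and finite by
Lemma~\ref{trans}. Since $n$, $D$, $\mathcal F$ and $B_i$ are uniquely determined
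by $g$ and $i$, the family $(B_i)_{i\in I}$ exists in ZF.
\end{proof}

\section{Conclusion}

The two hypotheses of Gorokhovik's theorem serve only to place a norm cone above
the function, with its vertex as close to the graph as we wish. A maximal chain
below that cone does the rest. By Theorem~\ref{choice}, every proof of the theorem
for all normed spaces needs the full axiom of choice. In particular, the maximal
chain cannot be replaced by an appeal to the Hahn--Banach theorem, which is
strictly weaker than that axiom if ZF is consistent (see \cite{Jech}).

\end{document}
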